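# A short proof of the weak subdifferential formula for the difference of two vector convex mappings under regular subdifferentiability, and a correction in the proper case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ed-dahdah, Laghdir, Mabrouk and Ammar stated a star-difference formula for the approximate weak and proper subdifferentials of a difference $K_1-K_2$ of vector convex mappings. We prove the weak formula by one separation in the objective space, assuming that the underlying space is locally convex and that $K_2$ is convex, star lower semicontinuous and regularly subdifferentiable at the reference point. Neither convexity nor semicontinuity of $K_1$ is needed. In the proper case the stated inclusion is true, but a bicriteria example shows that the stated equality is false. For a pointed ordering cone and under the corresponding assumptions, the same proof gives a corrected proper formula.

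**Keywords.** Affine minorants; DC mappings; Pareto subdifferentials; Proper efficiency.

**2020 Mathematics Subject Classification.** 90C29, 90C46.

## 1. Introduction

Global optimality for a difference of convex (DC) functions can be decided by comparing the approximate subdifferentials of the two terms. In [1], Hiriart-Urruty gave such a criterion for scalar functions. In [2], Martínez-Legaz and Seeger expressed the approximate subdifferential of a scalar DC function through star differences. In [3], El Maghri extended the criterion to weak $\varepsilon$-efficiency, assuming that the subtracted mapping has strong approximate subgradients at every point of its domain. El Maghri and Sellak [4, Theorem 2] restated this result and added a version for $\varepsilon$-efficiency. In [5], Gutiérrez et al. studied Henig approximate proper efficiency for differences of vector mappings. In [6], Ammar et al. computed the strong approximate subdifferential of a vector DC mapping under regular subdifferentiability.

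The present paper concerns the main theorem of Ed-dahdah et al. [7, Theorem 3.1]. For the weak ($\sigma=w$) and proper ($\sigma=p$) subdifferentials, with $W_+$ pointed if $\sigma=p$, that theorem states

$$
\partial_\varepsilon^\sigma(K_1-K_2)(x_0)\subseteq\bigcap_{\mu\in W_+}\{A\in L(X,W):A+\partial_\mu^sK_2(x_0)\subseteq\partial_{\mu+\varepsilon}^\sigma K_1(x_0)\}. \tag{1.1}
$$

It also asserts equality when $K_1\in\Gamma_0(X,W_+)$ and the following condition holds.

> $(R_\sigma)$ The space $X$ is locally convex, $K_2\in\Gamma_0(X,W_+)$, and $K_2$ is $\sigma$-regular $\lambda$-subdifferentiable at $x_0$ for every $\lambda\ge0$.

**This theorem cannot be proved in full, because its equality is false for $\sigma=p$** (Example 3.1). We prove all its other assertions: inclusion (1.1) for both values of $\sigma$, and equality for $\sigma=w$ under $(R_w)$ alone. Under $(R_p)$, we also obtain an exact proper formula, in which one dilating cone must serve all the subgradients of $K_2$. Infinite values are subtracted as in the scalar theory; see Section 2.

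The argument in [7] treats the two direct inclusions separately. For the converse, it uses a scalarization theorem in both directions, a reparametrization of the errors, and the scalar DC formula of [2]. It also treats a functional that depends on a subgradient as if it were common to all subgradients, which fails even for $\sigma=w$ (Example 3.2).

Our proof uses none of these tools. We fix a point $x$, observe that the values at $x$ of the affine minorants of $K_2$ form a convex set, and separate this set from a translated open cone. Replacing the subtracted function by its affine minorants is the classical idea behind scalar DC criteria [1, 2], and dilating cones are due to Henig [8]. The closest vector result is that of [3]. Its hypothesis differs from $(R_w)$, and Remark 3.1 shows that our separation step supplies the link between them.

Section 2 fixes the notation and recalls two textbook facts. Section 3 contains the proof and the counterexamples. Section 4 gives the resulting optimality condition for a constrained problem.

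## 2. Preliminaries

Let $X$ and $W$ be real Hausdorff topological vector spaces with duals $X^*$ and $W^*$, and let $L(X,W)$ be the space of continuous linear operators. A cone is a set stable under multiplication by positive scalars, and we write $l(D):=D\cap(-D)$.

The space $W$ is preordered by a convex cone $W_+\ne W$ with $0\in W_+$ and $\operatorname{int}W_+\neq\emptyset$. Whenever $\sigma=p$, we assume that $W_+$ is pointed, that is, $l(W_+)=\{0\}$. The case $W_+=W$ has no content in [7]: it leaves no admissible $\varepsilon$ if $\sigma=w$, and it forces $W=\{0\}$ if $\sigma=p$. Put

$$
W_+^w:=\{w^*\in W^*\setminus\{0\}:w^*\ge0\text{ on }W_+\},\qquad
W_+^p:=\{w^*\in W^*:w^*>0\text{ on }W_+\setminus\{0\}\}.
$$

We adjoin to $W$ a greatest element $+\infty_W$, at which these functionals take the value $+\infty$. For $K:X\to W\cup\{+\infty_W\}$, let $\operatorname{dom}K:=K^{-1}(W)$. The class $\Gamma_0(X,W_+)$ consists of the $W_+$-convex mappings with nonempty domain that are star lower semicontinuous, meaning that $w^*\circ K$ is lower semicontinuous for all $w^*\in W_+^w$. Each such $w^*\circ K$ is also proper and convex.

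For $x_0\in\operatorname{dom}K$, $\varepsilon\in W$ and $D\subseteq W$, define

$$
\begin{aligned}
\partial_\varepsilon^sK(x_0)&:=\{A\in L(X,W):K(x)-K(x_0)-A(x-x_0)+\varepsilon\in W_+\ \ \forall x\in\operatorname{dom}K\},\\
\partial_\varepsilon^DK(x_0)&:=\{A\in L(X,W):K(x)-K(x_0)-A(x-x_0)+\varepsilon\notin -D\ \ \forall x\in\operatorname{dom}K\}.
\end{aligned}
$$

The first set is the strong $\varepsilon$-subdifferential, written $\partial_\varepsilon$ for scalar functions. The weak $\varepsilon$-subdifferential $\partial_\varepsilon^wK(x_0)$ is the second set with $D=\operatorname{int}W_+$. The proper $\varepsilon$-subdifferential $\partial_\varepsilon^pK(x_0)$ is the union of the second sets over $D=\hat W\setminus l(\hat W)$, where $\hat W\subsetneq W$ is a convex cone with $W_+\setminus\{0\}\subseteq\operatorname{int}\hat W$.

To treat both notions together, let $\mathcal C^w:=\{\operatorname{int}W_+\}$, and let $\mathcal C^p$ be the family of open convex cones $C$ with $0\notin C$ and $W_+\setminus\{0\}\subseteq C$. Then

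$$
\partial_\varepsilon^\sigma K(x_0)=\bigcup_{C\in\mathcal C^\sigma}\partial_\varepsilon^CK(x_0). \tag{2.1}
$$

Only $\sigma=p$ needs comment. Given $\hat W$, the cone $C=\operatorname{int}\hat W$ misses $l(\hat W)$, since otherwise $0\in\operatorname{int}\hat W$ and $\hat W=W$. Thus $C\in\mathcal C^p$ and $C\subseteq\hat W\setminus l(\hat W)$. Conversely, each $C\in\mathcal C^p$ equals $\hat W\setminus l(\hat W)$ for $\hat W=C\cup\{0\}$.

Every $C\in\mathcal C^\sigma$ is a nonempty open convex cone not containing $0$, and

$$
C+W_+\subseteq C,\qquad \{w^*\in W^*:w^*>0\text{ on }C\}\subseteq W_+^\sigma. \tag{2.2}
$$

For $\sigma=w$, this holds because $C+W_+$ is an open subset of $W_+$ and $W_+\subseteq\overline C$. For $\sigma=p$, it follows from $W_+\setminus\{0\}\subseteq C$ and $C+C\subseteq C$.

As in [7, 9], $K$ is called $\sigma$-regular $\lambda$-subdifferentiable at $x_0$ if

$$
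\partial_\lambda(w^*\circ K)(x_0)=\bigcup_{\mu\in W_+,\ \langle w^*,\mu\rangle=\lambda}\{w^*\circ B:B\in\partial_\mu^sK(x_0)\}\qquad\forall w^*\in W_+^\sigma, \tag{2.3}
$$

where only $\mu=0$ is admitted when $\lambda=0$. The star difference of $U,V\subseteq L(X,W)$ is

$$
U\overset{*}{-}V:=\{A\in L(X,W):A+V\subseteq U\}.
$$

Subtraction of $+\infty_W$ is not defined in [7]. We use the usual scalar rule: $K_1-K_2$ equals $+\infty_W$ outside $\operatorname{dom}K_1$, and $-\infty_W$ on $\operatorname{dom}K_1\setminus\operatorname{dom}K_2$. A mapping that takes the value $-\infty_W$ has empty subdifferentials. Assigning $+\infty_W$ on the latter set would make (1.1) false already for $X=W=\mathbb R$, $K_1=0$ and $K_2$ the indicator function of $\{0\}$. The two rules agree when $\operatorname{dom}K_1\subseteq\operatorname{dom}K_2$.

We rely on two standard results. The first is Hahn–Banach separation, written for a cone.

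**Theorem 2.1.** *Let $C\subseteq W$ be a nonempty open convex cone with $0\notin C$, let $y\in W$, and let $M\subseteq W$ be a convex set disjoint from $y+C$. Then there is $w^*\in W^*$ with $w^*>0$ on $C$ and $\langle w^*,m\rangle\le\langle w^*,y\rangle$ for all $m\in M$.*

Indeed, if $M$ is empty, replace it by $\{y\}$. Two disjoint nonempty convex sets, one of them open, can be separated in any topological vector space [10, Theorem 3.4(a)]. Hence some $w^*\ne0$ satisfies $\langle w^*,m\rangle\le\langle w^*,y+tc\rangle$ for all $m\in M$, $c\in C$ and $t>0$. Letting $t\to0$ gives the stated inequality. Letting $t\to\infty$ gives $w^*\ge0$ on $C$, and then $w^*>0$ on $C$ because $C$ is open.

**Theorem 2.2.** ([11, Proposition I.3.1]) *A proper convex lower semicontinuous function $g$ on a Hausdorff locally convex space $X$ is the supremum of its continuous affine minorants. Equivalently, for $x_0\in\operatorname{dom}g$ and every $x\in X$,*

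$$
g(x)-g(x_0)=\sup\{\langle x^*,x-x_0\rangle-\lambda:\lambda\ge0,\ x^*\in\partial_\lambda g(x_0)\}.
$$

The second form is obtained by writing each minorant as $g(x_0)+\langle x^*,\cdot-x_0\rangle-\lambda$.

## 3. Weak and proper approximate subdifferentials of a difference of vector mappings

We now state and prove the main result.

**Theorem 3.1.** *Let $K_1,K_2:X\to W\cup\{+\infty_W\}$ be finite at $x_0$, let $\varepsilon\in W$, and let $\sigma\in\{w,p\}$, with $W_+$ pointed if $\sigma=p$. Then*

$$
\begin{aligned}
\partial_\varepsilon^\sigma(K_1-K_2)(x_0)
&\subseteq\bigcup_{C\in\mathcal C^\sigma}\ \bigcap_{\mu\in W_+}\Big(\partial_{\mu+\varepsilon}^CK_1(x_0)\overset{*}{-}\partial_\mu^sK_2(x_0)\Big)\\
&\subseteq\bigcap_{\mu\in W_+}\Big(\partial_{\mu+\varepsilon}^\sigma K_1(x_0)\overset{*}{-}\partial_\mu^sK_2(x_0)\Big).
\end{aligned} \tag{3.1}
$$

*The first inclusion is an equality under $(R_\sigma)$, and the second is an equality if $\sigma=w$. In particular, (1.1) holds, with equality for $\sigma=w$ under $(R_w)$.*

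*Proof.* The claims about the second inclusion follow from (2.1), since $\mathcal C^w$ has a single element. For the first inclusion, (2.1) allows us to work with one fixed $C\in\mathcal C^\sigma$. Let $A\in L(X,W)$. For $x\in\operatorname{dom}K_1$, put

$$
\begin{gathered}
y:=K_1(x)-K_1(x_0)-A(x-x_0)+\varepsilon,\qquad z:=K_2(x)-K_2(x_0),\\
M:=\{B(x-x_0)-\mu:\ \mu\in W_+,\ B\in\partial_\mu^sK_2(x_0)\},
\end{gathered}
$$

and consider the conditions

$$
\text{(a)}\quad z\in W\setminus(y+C),\qquad\qquad\text{(b)}\quad M\cap(y+C)=\emptyset.
$$

By definition, $A\in\partial_\varepsilon^C(K_1-K_2)(x_0)$ means that (a) holds for all $x\in\operatorname{dom}K_1$. Likewise, $A$ belongs to the intersection indexed by $C$ in (3.1) exactly when (b) holds for all $x\in\operatorname{dom}K_1$. It therefore suffices to compare (a) and (b) at a fixed $x$.

Assume (a). If $m\in M\cap(y+C)$, then $z\in m+W_+\subseteq y+C$ by (2.2), a contradiction. Hence (b) holds.

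Conversely, assume (b) and $(R_\sigma)$. The set $M$ is convex, because the inequalities defining the pairs $(B,\mu)$ are preserved under convex combinations. Theorem 2.1 gives $w^*$, positive on $C$, such that

$$
\langle w^*,m\rangle\le\langle w^*,y\rangle\qquad\forall m\in M.
$$

By (2.2), $w^*\in W_+^\sigma$. By regularity (2.3), every number $\langle x^*,x-x_0\rangle-\lambda$ with $\lambda\ge0$ and $x^*\in\partial_\lambda(w^*\circ K_2)(x_0)$ equals $\langle w^*,m\rangle$ for some $m\in M$. By Theorem 2.2, the supremum of these numbers is $\langle w^*,z\rangle$. Therefore

$$
\langle w^*,z\rangle\le\langle w^*,y\rangle.
$$

Thus $z$ is finite, and $z-y\notin C$ because $w^*>0$ on $C$. This is (a). ∎

The next example shows that equality in (1.1) can fail for $\sigma=p$ under all the hypotheses of [7, Theorem 3.1]. With $\varepsilon=0$, it also disproves the proper equality in [7, Corollary 3.1].

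**Example 3.1.** Take $X=\mathbb R$, $W=\mathbb R^2$, $W_+=\mathbb R_+^2$, $x_0=0$, any $\varepsilon\in\mathbb R_+^2$, and

$$
K_1(x)=(0,|x|),\qquad K_2(x)=(x^2,0).
$$

Both mappings are convex and continuous. Identifying $L(\mathbb R,\mathbb R^2)$ with $\mathbb R^2$, we have

$$
\partial_\mu^sK_2(0)=[-2\sqrt{\mu_1},2\sqrt{\mu_1}]\times\{0\}\qquad\forall\mu\in\mathbb R_+^2.
$$

Let $w^*=(a_1,a_2)$ with $a_1,a_2>0$, and let $\lambda\ge0$. The left side of (2.3) for $K_2$ is $[-2\sqrt{a_1\lambda},2\sqrt{a_1\lambda}]$. The right side is a union of intervals $[-2a_1\sqrt{\mu_1},2a_1\sqrt{\mu_1}]$. The largest corresponds to $\mu=(\lambda/a_1,0)$ and equals the left side. Hence $(R_p)$ holds.

*The right side of (1.1) contains $0$.* Let $\mu\in\mathbb R_+^2$ and $B=(b,0)\in\partial_\mu^sK_2(0)$. The half-plane

$$
C_b:=\{(u,v):u+(1+|b|)v>0\}
$$

belongs to $\mathcal C^p$. Since $-bx+(1+|b|)|x|\ge0$ and $\mu+\varepsilon\in\mathbb R_+^2$, we have

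$$
K_1(x)-Bx+\mu+\varepsilon=(-bx,|x|)+\mu+\varepsilon\notin-C_b\qquad\forall x\in\mathbb R.
$$

Thus $B\in\partial_{\mu+\varepsilon}^pK_1(0)$.

*The left side of (1.1) is empty.* For any $A\in\mathbb R^2$ and $C\in\mathcal C^p$,

$$
\frac{(K_1-K_2)(x)-Ax+\varepsilon}{x^2}\longrightarrow(-1,0)\in-C\qquad(x\to+\infty).
$$

As $-C$ is an open cone, the numerator lies in $-C$ for large $x$. Hence $A\notin\partial_\varepsilon^C(K_1-K_2)(0)$.

In the proof of Theorem 3.1, the functional $w^*$ depends on $x$. The argument in [7] instead arrives at a single $w^*\in W_+^\sigma$ with

$$
w^*\circ A\in\partial_{\langle w^*,\varepsilon\rangle}\big(w^*\circ(K_1-K_2)\big)(x_0). \tag{3.2}
$$

Such a functional need not exist, even in the weak case.

**Example 3.2.** With the same spaces, cone and point, take $\varepsilon=0$, $K_1(x)=(2x,-2x)$ and $K_2(x)=(|x|,|x|)$. Here $\partial_\mu^sK_2(0)=[-1,1]^2$ for all $\mu\in\mathbb R_+^2$. For $w^*=(a_1,a_2)\in W_+^w$, both sides of (2.3) equal $[-a_1-a_2,a_1+a_2]$, so $(R_w)$ holds.

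The larger coordinate of $(K_1-K_2)(x)$ is $|x|\ge0$. Hence $A=0$ belongs to both sides of (1.1) for $\sigma=w$. However, the values of $K_1-K_2$ at $1$ and $-1$ add up to $(-2,-2)$. Every $w^*\in W_+^w$ is therefore negative at one of these values, and (3.2) fails.

**Remark 3.1.** El Maghri's weak criterion [3], as restated in [4, Theorem 2], assumes that $\partial_\delta^sK_2(x)\ne\emptyset$ for all $x\in\operatorname{dom}K_2$ and all $\delta\in\operatorname{int}W_+$. The regularity in $(R_w)$ concerns only $x_0$, so that criterion does not apply directly.

Our separation step shows that $(R_w)$ implies this assumption. The proof that (b) implies (a) is valid for any $x\in X$ and $y\in W$. Take $x\in\operatorname{dom}K_2$, $C=\operatorname{int}W_+$ and $y=z-\delta$. Then (a) fails, so there are $\mu\in W_+$ and $B\in\partial_\mu^sK_2(x_0)$ with

$$
B(x-x_0)-\mu-K_2(x)+K_2(x_0)+\delta\in W_+.
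$$

Adding $K_2(u)-K_2(x_0)-B(u-x_0)+\mu\in W_+$, for $u\in\operatorname{dom}K_2$, gives $B\in\partial_\delta^sK_2(x)$. This detour is not needed for Theorem 3.1, where the separation yields the formula at once.

## 4. Approximate optimality conditions for a constrained difference problem

Let $S\subseteq X$ and $F,G:X\to W\cup\{+\infty_W\}$, and consider

$$
(Q)\qquad\min_{x\in S}\ \big(F(x)-G(x)\big).
$$

Let $\delta_S^v$ equal $0$ on $S$ and $+\infty_W$ elsewhere. A point $x_0\in S\cap\operatorname{dom}F\cap\operatorname{dom}G$ is an $\varepsilon$-$\sigma$-efficient solution of $(Q)$ if $0\in\partial_\varepsilon^\sigma\big((F+\delta_S^v)-G\big)(x_0)$.

**Corollary 4.1.** *Let $x_0\in S\cap\operatorname{dom}F\cap\operatorname{dom}G$, $\varepsilon\in W$ and $\sigma\in\{w,p\}$, with $W_+$ pointed if $\sigma=p$. Suppose that $(R_\sigma)$ holds with $K_2=G$. Then $x_0$ is an $\varepsilon$-$\sigma$-efficient solution of $(Q)$ if and only if there is $C\in\mathcal C^\sigma$ such that*

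$$
\partial_\mu^sG(x_0)\subseteq\partial_{\mu+\varepsilon}^C(F+\delta_S^v)(x_0)\qquad\forall\mu\in W_+.
$$

*Proof.* Apply Theorem 3.1 with $K_1=F+\delta_S^v$ and $K_2=G$ to the operator $A=0$. ∎

**Remark 4.1.** For $\sigma=p$, the cone $C$ cannot be allowed to vary with $\mu$ and the subgradient. Take $S=\mathbb R$, $F=K_1$ and $G=K_2$ from Example 3.1, and fix $\varepsilon\in\mathbb R_+^2$. Then $\partial_\mu^sG(0)\subseteq\partial_{\mu+\varepsilon}^pF(0)$ for every $\mu\in\mathbb R_+^2$, although $0$ is not properly $\varepsilon$-efficient. Consequently, the sufficiency part of [7, Theorem 4.2], read for a fixed $\varepsilon$ as in its proof, also fails for $\sigma=p$.
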